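# How Lock-free Retry Loops Perform When Operations Keep Their Size: Speedup and Latency Tails under Logical Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $P\ge2$ threads that alternate between exponentially distributed parallel work, of mean $pw=1/\lambda$, and a compare-and-swap (CAS) retry loop. Each operation draws an independent amount $W$ of critical work, of finite mean, and repeats this same amount at every retry. The model contains logical conflicts only: memory accesses do not queue.

Our first analysis covers every distribution of $W$. The long-run throughput exceeds that of a single thread if and only if $\mathbb E[We^{\lambda W}]<\infty$, whatever $P$ is. Otherwise, $P-1$ threads are almost always stuck in large operations, while the number of failed CASs per success tends to zero.

Our second analysis assumes that $W$ has an exponential tail of rate $\mu>\lambda$. The system then returns to the empty state in finite expected time for every $P$, and the latency tail is $t^{-\alpha_P+o(1)}$, where
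$$\alpha_P=\frac{\mu}{\mu-\max_{1\le j<P}\,(\mu-j\lambda)\,2^{\,j+1-P}} .$$
This stability depends on useless work. If doomed retries are restarted immediately, at most $1+\mu/\lambda$ threads are active at a time in the long run.

## I. Introduction

A lock-free operation reads an access point, performs some critical work, and tries to publish the result with a CAS. It starts again if another thread has succeeded in the meantime. Between two operations, a thread runs application code, called parallel work.

Atalar, Renaud-Goud and Tsigas [1] studied this pattern in dynamic environments, where both kinds of work are random. They predict the throughput from the two means, $cw$ for critical work and $pw$ for parallel work, and refine the prediction when the parallel work is exponential. In a deque experiment, they also notice that operations with a longer critical stage seem to lose against shorter ones.

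This observation raises a question that their analyses leave aside. The variability of the critical work often belongs to the operation: a thread that fails to pop twenty elements from a stack tries again to pop twenty. **What happens when each operation keeps its random size until it succeeds?**

Large operations then accumulate in the retry loop, but they also help each other. An operation needs a long interval without any success, and a thread that is stuck produces no success. We determine the outcome of this feedback for exponential parallel work and instantaneous memory accesses, through two analyses.

The first concerns throughput and allows any size distribution with finite mean. We prove that $P\ge2$ threads are faster than one exactly when $\mathbb E[We^{W/pw}]<\infty$ (Theorem 1). Exponential sizes thus give a speedup exactly when $pw>cw$. Lognormal sizes never do, however light the load.

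The second concerns latency, when the size has an exponential tail of rate $\mu>\lambda=1/pw$. The latency follows a power law of exponent $\mu/g_{P-1}$ (Theorem 2), where
$$g_0=0,\qquad g_1=\lambda,\qquad g_k=\min\Big(k\lambda,\ \frac{\mu+g_{k-1}}2\Big)\quad(k\ge2).\tag{1}$$
The two terms are the two cheapest ways for $k$ competitors to stay silent for a time $L$. Either they all remain in their parallel work, or one of them is stuck in an operation of size about $L/2$ and spends the interval on a doomed retry and the next one. Because of the second possibility, the exponent stays above 1 and equals $1+\Theta(2^{-P})$ for fixed $\lambda$ and $\mu$.

We then apply these results. The two means determine the throughput only up to a factor of $P$. Moreover, under the same tail assumption, cancelling doomed retries leaves a number of active threads that is bounded independently of $P$ (Theorem 3).

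Section II discusses related work and Section III defines the model. Sections IV and V contain the two analyses, and Section VI gives the applications.

## II. Related Work

Alistarh, Censor-Hillel and Shavit [2] proved that bounded lock-free algorithms are wait-free with probability 1 under stochastic schedulers, and bounded their mean latency when all operations have the same length. Alistarh, Sauerwald and Vojnović [3] considered threads of unequal speeds. Bender et al. [4] recently built primitives with low latency despite queueing at memory locations, which is the type of conflict that we omit.

It has long been known that retrying the same work differs from drawing new work. Agrawal, Carey and Livny [5] examined this modelling choice for databases. Johnson [6] separated transient from permanent slowdowns in a performance model of lock-free objects, and found the latter harmful. Our operation sizes are permanent slowdowns in this sense.

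Power laws caused by restarts are also known. Sheahan et al. [7] and Asmussen et al. [8] consider one job that is interrupted by an independent failure process. When both tails are exponential, the exponent is the ratio of their rates. The last step of Theorem 2 uses their mechanism. Our task is to find the rate of the interruptions, since these are produced by operations that are themselves being restarted.

The closest result on interacting restarts is due to Jelenković and Tan [9], for ALOHA with $P$ users and variable packets. When the arrival and back-off rates both equal $\lambda$, they obtain the exponent $\mu/((P-1)\lambda)$, and zero throughput when it is below 1. This corresponds to the first term of (1). A failed transmission destroys other transmissions, whereas a failed CAS harms nobody in our model. The second term of (1), and a threshold independent of $P$, come from this difference.

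***Comparison with the work of Atalar et al.:*** We take the thread procedure, the exponential parallel work and the decomposition into success periods from [1]. Their earlier paper [10] treats constant sizes. Both papers include hardware conflicts and give estimates that are validated by experiments. We omit hardware conflicts and prove exact asymptotic statements. The constant and Poisson critical works tested in [1] satisfy our speedup criterion.

## III. Preliminaries

### A. System Settings

Each of the $P\ge2$ threads repeats the following procedure.

1. Run a *parallel section*, of exponential duration with mean $pw=1/\lambda$.
2. Start an operation, whose *size* is an independent copy of a variable $W>0$ with mean $cw<\infty$.
3. Run consecutive *retries*, each lasting exactly this size, until one succeeds. A retry succeeds at its end if no other success occurred during it.

As in [1], the first try also counts as a retry. An operation is *pending* from its start until its success, and this duration is its *latency*. The system is *empty* when no operation is pending. Unless stated otherwise, it starts empty at time 0.

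We give each thread an independent Poisson clock of rate $\lambda$, whose rings carry independent marks distributed as $W$. If the thread is in its parallel section, a ring starts an operation whose size is the mark. Otherwise the ring is ignored. We write $\mathcal F_t$ for the history up to time $t$. Almost surely, two operations never access memory at the same instant, so we disregard ties.

The *$k$-system* is the same system with $k$ threads. Its state records, for each pending operation, the size, the position in the current retry, and whether this retry is already doomed. Positive constants $c,C$ may depend on $P$, $\lambda$, the law of $W$, and any fixed cutoff $M$.

### B. Execution Description

**Lemma 1.** *The following hold in a $k$-system.*

*(a) If an operation of size $x$ is pending at time $s$, a success occurs in $(s,s+2x]$.*

*(b) If a thread is in its parallel section at time $s$, and its next ring is at time $v$ with mark $w$, a success occurs in $(s,v+w]$.*

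*(c) From any time on, a set $J$ of threads evolves as a $|J|$-system, started from its current state, until a thread outside $J$ succeeds.*

*(d) The number of successes in an interval is at most $k$ plus the number of rings in it.*

*Proof.* A retry that starts after $s$ either succeeds or contains a success, which gives (a) and (b). Threads affect each other only through successes, which gives (c). Each success ends an operation that was initially pending or was started by a ring, which gives (d). ∎

Let $S_1<S_2<\cdots$ be the success times, let $S_0=0$, and let $N(t)$ count the successes up to time $t$. The intervals between consecutive $S_n$ are the *success periods*. The *throughput* is $T=\liminf_{t\to\infty}\mathbb E N(t)/t$.

The thread that succeeds at $S_n$ is the $n$-th *winner*. Let $Z_n$ be the time from $S_n$ to its next ring, plus the mark of that ring. By Lemma 1(b),
$$S_{n+1}-S_n\le Z_n.\tag{2}$$
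The variable $Z_n$ is independent of $\mathcal F_{S_n}$. Each earlier $Z_m$ is either known at time $S_n$ or depends on the future of another clock. Hence the $Z_n$ are independent copies of a variable $Z$ of mean $pw+cw$, with the continuous tail
$$H(y)=\mathbb P(Z>y)=e^{-\lambda y}G(y),\qquad G(y)=\mathbb E\,e^{\lambda\min(W,y)}.\tag{3}$$

Let $\varphi_j(x)$ be the supremum of the expected remaining latency of a pending operation of size at most $x$, over all states of the $(j+1)$-system. The index $j$ counts its competitors, and $\varphi_0(x)\le2x$.

Given a cutoff $M$, a thread is *light* if it is in its parallel section or its pending operation has size at most $M$. We always take $M$ such that $\mathbb P(W\le M)>0$.

### C. Our Approaches

The throughput analysis rests on a budget: the threads accumulate at most $Pt$ units of latency by time $t$. When $\mathbb E[We^{\lambda W}]=\infty$, two light threads can create an operation of infinite expected latency, so having two light threads must become rare.

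The latency analysis is an induction on the number of threads. By Lemma 1(c), a stuck operation faces a system with one thread fewer. Long success periods of that smaller system determine how long the operation stays. This duration in turn determines the frequency of long success periods in the larger system.

## IV. Throughput Analysis

### A. Serialized System

For $x\ge1$, define $h(x)=\sum_{i=0}^{\lfloor x\rfloor}H(x+i)$.

**Lemma 2.** *If $\mathbb E[We^{\lambda W}]=\infty$, then $\mathbb E[W/h(W);\,W>x_0]=\infty$ for every $x_0\ge1$.*

*Proof.* If $\mathbb Ee^{\lambda W}<\infty$, then (3) gives $h(x)\le Ce^{-\lambda x}$, which suffices.

Assume now that $\mathbb Ee^{\lambda W}=\infty$. Since $h(x)\le2xH(x)$ and $1/H$ is bounded on bounded intervals, it is enough to prove $\mathbb E[1/H(W)]=\infty$. Suppose the contrary, and choose $a$ with $\mathbb E[1/H(W);W>a]\le1/2$. As $G$ is non-decreasing and $H$ is non-increasing,
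$$e^{\lambda\min(w,y)}=\frac{G(\min(w,y))}{H(\min(w,y))}\le\frac{G(y)}{H(w)}.$$
Therefore $G(y)\le e^{\lambda a}+G(y)/2$ for all $y$. Letting $y\to\infty$ gives $\mathbb Ee^{\lambda W}\le2e^{\lambda a}$, a contradiction. ∎

A success is *contested* if, just after it, some thread other than the winner is light.

**Lemma 3.** *If $\mathbb E[We^{\lambda W}]=\infty$, then for every $M$ the number of contested successes up to time $t$ is almost surely $o(t)$.*

*Proof.* Consider a contested success at a stopping time $\sigma$, with winner $a$ and another light thread $b$. Let $E$ be the event that:

- the next ring of $a$ is at a time $u\in(\sigma,\sigma+1)$, with a mark $x>2M+2$;
- the next ring of $b$ is at a time $v\in(\sigma+1,\sigma+2)$, with a mark at most $M$.

On $E$, thread $b$ has a pending operation of size at most $M$ at time $v$. A success thus occurs in $(v,v+2M]\subset(u,u+x)$, and the first retry of $a$ fails.

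Condition on $\mathcal F_v$ and fix $j\ge1$. Suppose that the operation of $a$ completes at time $u+(j+1)x$, and let $S_n$ be the last success before $u+jx$. Then $S_n>v$. Since the preceding retry failed, $u+jx-S_n\in[i,i+1)$ for some $0\le i\le\lfloor x\rfloor$. By (2), $Z_n\ge x+i$.

By Lemma 1(d), a given unit interval contains on average at most $D=P(1+\lambda)$ successes after $v$. Each $Z_n$ is independent of $\mathcal F_{S_n}$. So the operation completes at time $u+(j+1)x$ with probability at most $Dh(x)$. Summing over $j$, its latency exceeds $x/(2Dh(x))$ with probability at least $1/2$.

Let $\Lambda$ be this latency on $E$, and 0 otherwise. For every integer $K\ge1$,
$$\mathbb E[\min(\Lambda,K)\mid\mathcal F_\sigma]\ \ge\ m(K):=c\,\mathbb E\Big[\min\Big(\frac{W}{2Dh(W)},K\Big);\,W>2M+2\Big],$$
and $m(K)\to\infty$ by Lemma 2.

Let $\sigma_1$ be the first contested success, and $\sigma_{i+1}$ the first one after $\sigma_i+2$. We only need to consider the event that this sequence is infinite. The associated variables $X_i=\min(\Lambda_i,K)$ are bounded, and $X_i$ is known at time $\sigma_{i+K+1}$. The strong law for bounded martingale differences, applied in each residue class modulo $K+1$, gives
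$$\liminf_n\frac1n\sum_{i\le n}X_i\ge m(K).$$

The operations involved are distinct, and at most $P$ are pending at once. Hence $\sum_{i\le n}X_i\le P(\sigma_n+1+K)$, and $\limsup_n n/\sigma_n\le P/m(K)$. Letting $K\to\infty$ gives $n/\sigma_n\to0$.

Finally, all contested successes lie in the intervals $[\sigma_i,\sigma_i+2]$. The numbers of rings in these intervals are independent Poisson variables of the same mean. Lemma 1(d) and the strong law conclude the proof. ∎

### B. Non-serialized System

**Lemma 4.** *We have $\varphi_1(x)\le4x\,e^{\lambda(cw+x)}$.*

*Proof.* Tag an operation of size $x$, in any state. A success occurs at some time $s\le2x$. If it is the competitor's, the tagged operation starts a new retry at a time $a\in(s,s+x]$.

This retry succeeds provided that the competitor has no ring in $(a,a+x]$, and no ring at a time $v\in(s,a]$ with a mark exceeding $a-v$. The number of such rings is Poisson with mean at most $\lambda(x+cw)$. The operation therefore completes within $4x$ with probability at least $e^{-\lambda(cw+x)}$. Repeating the argument gives the bound, which is increasing in $x$. ∎

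**Lemma 5.** *If $\mathbb E[We^{\lambda W}]<\infty$, then $T>1/(pw+cw)$.*

*Proof.* By Lemma 4, we can choose $M$ such that
$$P(P-1)\lambda\,\mathbb E[\varphi_1(W);W>M]\le1/2 .$$

Call a time *blocked* if at most one thread is light. At such a time, choose a thread $a$ such that none of the others is light, and let $o$ be the youngest of their operations. Only $a$ can have succeeded since $o$ started. By Lemma 1(c), $o$ is still pending in the 2-system formed, at its start, by its thread and $a$. Operations start at rate at most $P\lambda$. Summing over $o$ and $a$, the expected blocked time in $[0,t]$ is at most $t/2$.

Now suppose that two threads $a,b$ are light at time $s$, and put $B=6M+3$. With conditional probability $c>0$, there are exactly two rings in $(s,s+B]$, both with marks at most $M$:

- a ring of $a$ at a time $u\in(s,s+1)$;
- a ring of $b$ at a time $v\in(s+4M+1,\,s+4M+2)$.

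On this event, $a$ has a pending operation of size at most $M$ at time $u$, and $b$ succeeds at most once in $(s,v)$. Applying Lemma 1(a) at most twice, some thread other than $b$ succeeds at a time $S_n\in(u,u+4M]$. Applying it to $b$ at time $v$ gives $S_{n+1}<s+B-1$. The $n$-th winner has no further ring before $s+B$, so
$$Z_n-(S_{n+1}-S_n)\ge1.$$

Integrate over $s\in[0,t-B]$. Each index $n$ is counted for a set of times $s$ of measure at most $B$. So the expected number of indices $n\le N(t)$ that satisfy the last inequality is at least $c(t-B)/(2B)$. Since $Z_n$ is independent of the event $\{S_n\le t\}$, inequality (2) gives
$$(pw+cw)\,\mathbb EN(t)=\mathbb E\sum_{n=1}^{N(t)}Z_n\ \ge\ t-\mathbb ES_1+\frac{c(t-B)}{2B}.$$
By Lemma 1(b), $\mathbb ES_1<\infty$, and the lemma follows. ∎

### C. Unified Criterion

**Theorem 1.** *In the model of Section III, for every $P\ge2$,*
$$T>\frac1{pw+cw}\quad\Longleftrightarrow\quad\mathbb E\big[We^{W/pw}\big]<\infty .$$
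*If this expectation is infinite, then $T=1/(pw+cw)$ and, almost surely:*

1. *$N(t)/t\to1/(pw+cw)$;*
2. *for every $K$, the fraction of time during which at least $P-1$ threads have pending operations larger than $K$ tends to 1;*
3. *the number of failed CASs per success tends to 0.*

*Proof.* Lemma 5 covers a finite expectation, so assume that it is infinite. By (2), $S_{n+1}\le n\,\mathbb EZ+o(n)$. By Lemma 3, only $o(n)$ of the first $n$ successes are contested.

Suppose that success $n$ is not contested and that $Z_n<M$. Every thread other than the winner needs a full retry, longer than $M$, after $S_n$. Hence $S_{n+1}-S_n=Z_n$, and these $P-1$ threads keep their operations throughout the period. Among the first $n$ periods, those of this kind have total length $n\,\mathbb E[Z;Z<M]+o(n)$.

Letting $M\to\infty$ proves items 1 and 2. As $N(t)$ is at most the number of rings, item 1 also holds in expectation.

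For item 3, operations larger than $M$ fail at most $Pt/M$ times by time $t$. Any other failed retry contains a contested success, and a success lies in at most $P-1$ failed retries. The number of failures is thus at most $Pt/M+o(t)$, for every $M$. ∎

## V. Latency Analysis

In this section we assume that
$$\mathbb P(W>x)=e^{-(\mu+o(1))x}\quad\text{as }x\to\infty,\qquad\text{with }\lambda<\mu<\infty.\tag{4}$$
In particular, $H(y)\le Ce^{-\lambda y}$. By induction, the sequence (1) is increasing and satisfies
$$\mu-g_k=\max_{1\le j\le k}(\mu-j\lambda)\,2^{\,j-k}>0\qquad(k\ge1).\tag{5}$$

### A. Process

The instants at which the $k$-system becomes empty cut its execution into independent and identically distributed *cycles*. Let $p_k(L)$ be the expected number of success periods longer than $L$ in a cycle. We prove the following statements together.

- $(R_k)$: a cycle of the $k$-system has finite mean length.
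- $(U_k)$: $p_k(L)\le e^{-(g_k-o(1))L}$.
- $(A_k)$: $\varphi_k(x)\le e^{(g_k+o(1))x}$.

A fourth statement $(C_k)$, given in Section V-C, is a converse of $(U_k)$. Note that $(A_0)$ holds. Summing over unit intervals shows that $(A_j)$ implies $\mathbb E\varphi_j(W)<\infty$ and
$$\mathbb E[1+\varphi_j(W);\,W>y]\le e^{-(\mu-g_j-o(1))y}.\tag{6}$$

**Lemma 6.** *Assume $(A_{k-1})$. Start the $k$-system in any state, and let $\tau$ be a stopping time no later than the first time it is empty. Let $I$ be the total time that the initial operations spend pending before $\tau$. Then $\mathbb E\tau\le C+2\,\mathbb EI$, where $C$ does not depend on the state. In particular, $(R_k)$ holds.*

*Proof.* By truncation, we may assume that $\tau$ is bounded. Choose $M$ with $k\lambda\,\mathbb E[\varphi_{k-1}(W);W>M]\le1/2$. New operations start at rate at most $k\lambda$. So the expected time before $\tau$ during which some thread is not light is at most $\mathbb EI+\mathbb E\tau/2$.

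When all threads are light, an interval of length $2kM$ without rings empties the system, by Lemma 1(a). This has probability $e^{-2k^2\lambda M}$. The rest of the time before $\tau$ is therefore covered by at most a geometric number of such intervals, and has mean at most $2kMe^{2k^2\lambda M}$. Adding the two bounds proves the inequality.

To obtain $(R_k)$, apply it at the first ring of a cycle, where $\mathbb EI\le\mathbb E\varphi_{k-1}(W)$. ∎

### B. Upper Bound on Long Success Periods

**Lemma 7.** *If $(R_k)$ and $(A_0),\dots,(A_{k-1})$ hold, then $(U_k)$ holds.*

*Proof.* Call an operation *big* if its size exceeds $L/2$. For $1\le i\le k-1$, an *$i$-chain* is a sequence $o_1,\dots,o_i$ of big operations of the cycle, started in this order and all pending when $o_i$ starts. Its *life* runs from that instant until one of them completes.

During this life, the threads of $o_1,\dots,o_{i-1}$ do not succeed. By Lemma 1(c), the conditional mean of the life is at most $\varphi_{k-i}(x)$, where $x$ is the size of $o_i$.

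Let $V_i$ be the expected sum of the lives of all $i$-chains, and let $V_0$ be the mean cycle length. Put $\psi_i=\mathbb E[1+\varphi_{k-i}(W);W>L/2]$. An $i$-chain is created by a ring during the life of an $(i-1)$-chain, or during the cycle if $i=1$. Therefore
$$V_i\le k\lambda\,V_{i-1}\,\psi_i .$$
In the same way, using Lemma 1(d), the expected number of successes during the lives of $j$-chains is at most $CV_{j-1}\psi_j\le C\psi_1\cdots\psi_j$.

Consider a success period that starts with exactly $j$ pending operations. We have $j\le k-1$, and $j=0$ only at the start of the cycle. For the period to be longer than $L$, these operations must all be big, by Lemma 1(a), so they form a living chain if $j\ge1$. In addition, for each of the other $k-j$ threads, the time to the next ring plus its mark must exceed $L$, by Lemma 1(b). This has conditional probability $H(L)^{k-j}$. By (6),
$$p_k(L)\le\sum_{j=0}^{k-1}\exp\Big(-L\Big[(k-j)\lambda+\sum_{i=1}^j\frac{\mu-g_{k-i}}2-o(1)\Big]\Big).$$
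By (1), $(k-j)\lambda\ge g_{k-j}$ and $(\mu-g_{k-i})/2\ge g_{k-i+1}-g_{k-i}$. Each bracket is thus at least $g_k-o(1)$. ∎

### C. Construction of Long Success Periods

An operation of size close to $L/2$ stays silent for a time $L$ only if it is doomed just after starting a retry. We therefore need to align the retries of several operations.

A *pattern* is a tuple $\pi=(\theta;\xi_1,\dots,\xi_m)$ such that $0<\theta<\min_i\xi_i$ and the numbers $1/\xi_i$ are linearly independent over $\mathbb Q$. For small $\kappa>0$, let $\mathcal A(\pi,\kappa,L)$ be the family of sets
$$A=\bigcap_{i=1}^m\ \bigcup_{j\in\mathbb Z}\big(u_i+jx_i,\ u_i+jx_i+\theta L\big),\qquad u_i\in\mathbb R,\quad|x_i/L-\xi_i|\le\kappa .$$
This family is invariant under translation.

**Lemma 8.** *For every pattern $\pi$, there are $\kappa,B>0$ and $\eta\in(0,1/2)$ such that, for all $L>0$, every $A\in\mathcal A(\pi,\kappa,L)$ contains an interval of length $\eta L$ inside $[0,BL]$.*

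*Proof.* By scaling, take $L=1$. Kronecker's theorem [11, Theorem 444] states that if the coordinates of $\omega$ are linearly independent over $\mathbb Q$, then $\{t\omega:t\ge0\}$ is dense in $\mathbb R^m/\mathbb Z^m$. Apply it to $\omega=(1/\xi_i)_i$. By compactness, there is $B_0$ such that, for every $z$, the point $z+t\omega$ lies in the open box $\prod_i\big(\theta/(4\xi_i),\,\theta/(2\xi_i)\big)$ for some $t\in[0,B_0]$.

Take $z=(-u_i/x_i)_i$ and the corresponding $t$. For $0\le r\le\eta$, the number $(t+r-u_i)/x_i$ differs from $z_i+t/\xi_i$ by at most $B_0|1/x_i-1/\xi_i|+\eta/x_i$. For small $\kappa$ and $\eta$, this is less than $\theta/(4\xi_i)$, and $3\theta/(4\xi_i)<\theta/x_i$. Hence $[t,t+\eta]\subset A$, and $B=B_0+1$ works. ∎

At scale $L$, a success period is *long* if it is longer than $L/2$. It is *$A$-good* if it starts in $A$ and is longer than $L$. We group the cycles into *blocks* of $\lceil L^2\rceil$ consecutive cycles.

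Let $q_k(\pi,\kappa,L)$ be the infimum, over $A\in\mathcal A(\pi,\kappa,L)$, of the probability that the first long period of the $k$-system lies in the first block and is $A$-good. The fourth statement is as follows.

- $(C_k)$: for every pattern $\pi$ and every $\varepsilon>0$, there is $\kappa>0$ such that $q_k(\pi,\kappa,L)\ge e^{-(g_k+\varepsilon)L}$ for all large $L$.

**Lemma 9.** *Assume $(R_k)$ and, if $k\ge2$, also $(R_{k-1})$, $(U_{k-1})$ and $(C_{k-1})$. Then $(C_k)$ holds.*

*Proof.* There is one construction for each term of (1).

*Case $g_k=k\lambda$.* Take $\kappa,B,\eta$ from Lemma 8. Each cycle contains a ring, so $O(L)$ cycles start in $[0,BL]$ with probability tending to 1. By $(R_k)$, a cycle has length at least $\eta L$ with probability $o(1/L)$.

Hence, with probability tending to 1 uniformly in $A$, some cycle starts in the interval given by Lemma 8, and the first one to do so is preceded by fewer than $L^2$ cycles and by no long period. This event is determined at the start of that cycle. With conditional probability $e^{-k\lambda L}$, no clock rings during the next $L$ units of time. So $q_k\ge(1-o(1))e^{-k\lambda L}$.

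*Case $k\ge2$ and $g_k=(\mu+g_{k-1})/2$.* Choose $\xi\in(1/2,1/2+\varepsilon)$ such that $1/\xi$ is outside the rational span of the $1/\xi_i$. Put
$$\theta'=\min(\theta,\ \xi-1/2),\qquad\pi'=(\theta';\xi_1,\dots,\xi_m,\xi).$$
Take the $\kappa$ that $(C_{k-1})$ provides for $\pi'$ and $\varepsilon$. Fix a cutoff $M$ and a set $A\in\mathcal A(\pi,\kappa,L)$, with $L$ large.

Consider the following beginning of the execution.

- The first ring belongs to thread 1, at a time $u\in(0,1)$, with a mark $x\in(\xi L,(\xi+\kappa)L]$.
- The second ring belongs to thread 2, at a time in $(1,2)$, with a mark at most $M$.
- No other ring occurs before thread 2 succeeds, at a time $u'\le M+2$.

By (4), this has probability at least $e^{-(\mu\xi+o(1))L}$.

From time $u'$, run threads $2,\dots,k$ as a $(k-1)$-system, which starts empty. Obtain $A'\subset A$ by replacing $\theta$ with $\theta'$ and intersecting with $\bigcup_j(u+jx,\,u+jx+\theta'L)$. Then $A'\in\mathcal A(\pi',\kappa,L)$.

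Let $p>0$ be the probability that a block of the $(k-1)$-system contains a long period, so that $p\le\lceil L^2\rceil\,p_{k-1}(L/2)$. Blocks are independent and the family of sets is invariant under translation. The first long period of this system is therefore $A'$-good with probability at least
$$\sum_{i\ge0}(1-p)^i\,q_{k-1}(\pi',\kappa,L)=\frac{q_{k-1}(\pi',\kappa,L)}{p}\ \ge\ e^{-(g_{k-1}/2+\varepsilon+o(1))L}.$$

Suppose that it is, and that it starts at $s\in(u+jx,\,u+jx+\theta'L)$. All earlier periods have length at most $L/2<x$, so every retry of thread 1 that ends before $s$ fails. The retry that contains $s$ also fails. The next one ends at
$$u+(j+2)x>s-\theta'L+2\xi L>s+L .$$
By Lemma 1(c), the first long period of the $k$-system then starts at $s$ and is $A$-good. It lies in the first cycle, since thread 1 is still pending.

Multiplying the two probabilities gives $q_k\ge e^{-(g_k+(\mu+1)\varepsilon+o(1))L}$. As $\varepsilon$ is arbitrary, $(C_k)$ follows. ∎

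### D. Expected Latency

**Lemma 10.** *If $(A_{k-1})$, $(R_k)$ and $(C_k)$ hold, then $(A_k)$ holds.*

*Proof.* Tag an operation of size $x$ in any state of the $(k+1)$-system. Run its competitors as a $k$-system, which agrees with the true execution until the tagged operation completes. Let $\tau$ be the first time at which this operation completes or the $k$-system is empty.

As long as a given competitor keeps its initial operation, it does not succeed, and the tagged operation faces only $k-1$ threads. Each initial operation of a competitor is thus pending before $\tau$ for an expected time of at most $\varphi_{k-1}(x)$, whatever its size. Lemma 6 gives
$$\mathbb E\tau\le C+2k\,\varphi_{k-1}(x).$$

Suppose that the tagged operation is still pending at $\tau$, and write $a+jx$ for the starting times of its retries. Fix $\theta\in(0,1/2)$ and $\varepsilon>0$, and put
$$L=\frac{x}{1-\theta},\qquad A=\bigcup_{j\in\mathbb Z}(a+jx-\theta L,\ a+jx).$$
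This set belongs to the family of the pattern $(\theta;1-\theta)$. An $A$-good period contains a whole retry, so the operation completes no later than the end of that period.

For $x$ above some $x_0$, statement $(C_k)$ shows that each block after $\tau$ contains an $A$-good period with conditional probability at least $e^{-(g_k+\varepsilon)L}$. By Wald's identity, the expected remaining time is at most $CL^2e^{(g_k+\varepsilon)L}$.

For $x\le x_0$, any cycle that begins with $2x_0$ units of time without rings completes the operation, so the expected remaining time is bounded.

Since $g_{k-1}\le g_k$, letting $\theta$ and $\varepsilon$ tend to 0 proves $(A_k)$. ∎

### E. Stationary Latency

**Theorem 2.** *Assume (4), and let $P\ge2$. Cycles have finite mean length, and almost surely each thread completes a fraction $1/P$ of the operations in the long run. The long-run fraction of success periods longer than $L$ is $e^{-(g_P+o(1))L}$. The long-run fraction $Q(t)$ of operations with latency greater than $t$ satisfies*
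$$Q(t)=t^{-\alpha_P+o(1)},\qquad\alpha_P=\frac{\mu}{g_{P-1}}>1 .$$

*Proof.* Starting from $(A_0)$, Lemmas 6, 7, 9 and 10 give $(R_k)$, $(U_k)$, $(C_k)$ and $(A_k)$, in this order, for $k=1,2,\dots$

By $(R_P)$, the mean number $\nu$ of operations in a cycle is finite. By the strong law over cycles, each long-run fraction exists and equals the corresponding expected count in a cycle, divided by $\nu$. The equal shares follow by symmetry. The claim on success periods follows from $(U_P)$, $(C_P)$ and the inequality $\lceil L^2\rceil\,p_P(L)\ge q_P$.

Write $g=g_{P-1}$, and fix a small $\varepsilon>0$.

For the upper bound on $Q$, put $x=(1-\varepsilon)\ln t/(g+\varepsilon)$. For large $t$, statement $(A_{P-1})$ gives $\varphi_{P-1}(x)\le t^{1-\varepsilon}$. From any state, an operation of size at most $x$ thus completes within $2t^{1-\varepsilon}$ with probability at least $1/2$. Hence
$$Q(t)\le\mathbb P(W>x)+2^{-\lfloor t^\varepsilon/2\rfloor}.$$

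For the lower bound, put $x=(1+\varepsilon)\ln t/(g-\varepsilon)$, and suppose that the first operation of a cycle is larger than $x$. At its start, its competitors form an empty $(P-1)$-system. It completes within $t$ only if this system starts a period longer than $x$ within $t$. On average, at most $1+P\lambda t$ cycles of this system start by then. The probability of completion is thus at most $(1+P\lambda t)\,p_{P-1}(x)$, which tends to 0 by $(U_{P-1})$. For large $t$,
$$Q(t)\ge\mathbb P(W>x)/(2\nu).$$

We conclude by applying (4) to both bounds and letting $\varepsilon\to0$. ∎

Equation (5) turns this into the formula of the abstract. For large $k$, it also shows that $\mu-g_k$ is a constant multiple of $2^{-k}$, so $\alpha_P=1+\Theta(2^{-P})$.

## VI. Applications

### A. Predictions from Mean Values

**Corollary 1.** *In the model of Section III, two size distributions with the same $cw$, used with the same $pw$, give throughputs that differ by a factor of at most $P$. This factor cannot be improved.*

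*Proof.* By Theorem 1, $T\ge1/(pw+cw)$. Each operation costs its thread a parallel section and at least one retry, so $T\le P/(pw+cw)$.

A lognormal size attains the lower bound for every $pw$, by Theorem 1. With the constant size $cw$, an interval of length $2P\,cw$ without rings empties the system. The conditional mean latency is then at most $\ell=2P\,cw\,e^{2P^2cw/pw}$, so $T\ge P/(pw+\ell)$. The ratio of the two throughputs tends to $P$ as $pw\to\infty$. ∎

### B. Back-off Tuning

The adaptive back-off of [1] infers the level of contention from the number of failed retries. By item 3 of Theorem 1, a serialized system eventually looks uncontended according to this measure, although all threads but one are stuck.

Tuning for throughput also has a price in latency. Take exponential sizes, so that $\mu=1/cw$. For $pw=4\,cw$, Theorem 2 gives the following exponents.

| $P$ | 2 | 3 | 4 | 5 | 8 |
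|---|---|---|---|---|---|
| $\alpha_P$ | 4 | 2 | 4/3 | 8/7 | 64/63 |

More generally, (1) gives $\alpha_P<2$ whenever $cw<pw<2(P-1)\,cw$, and the latency then has infinite variance. If $pw$ is raised enough to make the variance finite, the throughput is at most $P/((2P-1)\,cw)$. For large $P$, this is about half the rate $1/cw$ of operations executed back to back.

### C. Cancelling Doomed Retries

The end of a doomed retry is useless work, and it causes the slack time analyzed in [1]. Suppose that we remove it: at each success, every pending operation immediately starts a new retry. Ties between equal sizes are broken by thread index. This eliminates the second construction of Lemma 9, and stability is lost for large $P$.

**Theorem 3.** *Assume (4) and immediate restarts. For every $M$, the expected fraction of the first $N$ successes after which more than $\mu/\lambda$ threads other than the winner are light tends to 0 as $N\to\infty$. In particular, the mean cycle length is infinite if $P-1>\mu/\lambda$.*

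*Proof.* Take $x\ge M$, and put $f=\mathbb P(W>x)$ and $r=H(x)/(1-f)\le Ce^{-\lambda x}$. Call a thread *large* if its pending operation, or its next one when it is in the parallel section, has size greater than $x$. Otherwise call it *small*.

Let $K_n$ count the large threads other than the winner just after success $n$. The winner is large with probability $f$, independently of $K_n$, and
$$K_{n+1}=K_n+\mathbf 1\{\text{winner $n$ is large}\}-\mathbf 1\{\text{the operation completed at $S_{n+1}$ has size}>x\}.$$

The last indicator can equal 1 only if $S_{n+1}-S_n>x$. With immediate restarts, this requires every small thread to be in its parallel section at $S_n$, with the time to its next ring plus the mark exceeding $x$. Given $\mathcal F_{S_n}$ and the set of small threads, these events are independent, and each has probability at most $r$.

Fix $0\le i\le P-2$ and put $\delta_i=r^{P-1-i}$. From state $i$, the sequence $K_n$ moves to $i+1$ with probability at least $f-\delta_i$. A move from $i+1$ to $i$ requires a small winner, hence $P-1-i$ small threads, and has probability at most $\delta_i$. The numbers of these two moves differ by at most one. Therefore
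$$(f-\delta_i)\ \mathbb E\,\#\{n\le N:K_n=i\}\le1+N\delta_i .$$
If $P-1-i>\mu/\lambda$, then $\delta_i/f\to0$ as $x\to\infty$, by (4).

It remains to count the threads that are light but large. Such a thread is in a parallel section that precedes an operation larger than $x$. By Lemma 1(d), which still holds, a parallel section contains on average at most $2P$ successes, independently of the next mark. This case thus concerns at most $2P(N+P)f$ of the first $N$ successes in expectation.

For large $x$, the upper limit of the fraction in the statement is therefore at most
$$2Pf+\sum_{i:\;P-1-i>\mu/\lambda}\frac{\delta_i}{f-\delta_i},$$
which tends to 0 as $x\to\infty$.

Finally, a finite mean cycle length would give a positive frequency to the successes that empty the system. All threads are light after such a success, which is excluded when $P-1>\mu/\lambda$. ∎

## VII. Conclusion

We have analyzed retry loops in which operations keep their size, under exponential parallel work and logical conflicts. One moment condition, independent of the number of threads, decides whether concurrency improves the long-run throughput. For sizes with an exponential tail of rate $\mu>\lambda$, recursion (1) gives the exact latency exponent. The system then stays stable for every $P$, because the doomed retries of large operations leave room for still larger ones.

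These are long-run statements for fixed $P$, and we have not bounded the time needed to reach the serialized regime. We have also left out queueing for the cache line, called expansion in [1]. Extending both analyses to expansion, and to parallel work that is not exponential, remains open.
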